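# Layer-Wise Mutation Can Sharpen Minima: The Small-Noise Drift of FedMut

Claude

*Autonomous unpublished manuscript*

## Abstract

To steer training toward flat minima, FedMut starts each client from the global model plus a multiple of the last update, with a random sign for every layer. This paper asks whether it matters that the signs are drawn layer by layer. We study least-squares models with identical, fully participating clients and full-batch local steps, started at a non-degenerate zero-loss solution and driven by vanishing label noise. In this regime we derive the flow of the global model along the minimizers. With one sign for the whole model, the flow descends an explicit increasing function of the Hessian eigenvalues. No other balanced sign rule descends such a function on all models. For any positive mutation range, we construct models in which the eigenvalues and FedMut's velocity are prescribed independently on a compact part of a plane of minimizers. On one of them, FedAvg reaches the flattest minimizer while FedMut climbs to one that is arbitrarily many times sharper. The same mechanism produces an attracting limit cycle in a width-two linear network with generic data and a small learning rate.

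## Introduction

Federated Averaging (FedAvg) (McMahan et al. 2017) sends one model to all clients and averages their trained copies. FedMut (Hu et al. 2024) sends different models. It adds a multiple of the last global update to each layer, or subtracts it, with signs that cancel across clients. Its authors report better accuracy on both IID and non-IID data. They attribute the gain to flatter minima and support this with loss landscapes in the IID case.

There is good reason to expect such an effect. Under label noise, gradient descent drifts along the set of minimizers toward lower curvature (Blanc et al. 2020; Li, Wang, and Arora 2022), and local steps strengthen the drift (Gu et al. 2023). However, the flatness argument for FedMut would read the same if each client received a single sign. *Does drawing the signs layer by layer change which minima training prefers?*

We show that it does. Independent signs keep only the diagonal blocks of the update covariance. This creates a force that responds to rotation of the Hessian's eigenvectors inside a layer, which no eigenvalue-based measure of sharpness can detect. In the small-noise regime defined below, our contributions are as follows:

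- We derive the limiting flow for every balanced sign rule, at a fixed learning rate, mutation range and number of local steps.
- We prove that sharing one sign among all layers is the only rule that descends a sharpness measure on every model. Every other rule can follow an arbitrary vector field over a prescribed spectrum.
- We exhibit a limit cycle in a standard linear network. We also show that FedMut raises a rank-one Hessian by at most a factor equal to the number of layers, so rank two is where unbounded sharpening begins.

## Preliminaries

### Problem Definition

The parameters $w\in\mathbb R^d$ are split into $L$ layers. The loss is $f=\frac12\|r\|^2$, where $r:\mathbb R^d\to\mathbb R^n$ is the residual and $J$ is its Jacobian. There are $K$ clients, with $K$ even, and each takes $E\ge1$ local steps of size $\eta$. With $g_t=w_t-w_{t-1}$ and mutation range $\alpha\ge0$, one round is

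$$
\begin{aligned}
y_{i,0}&=w_t+\alpha D_i g_t,\\
y_{i,k+1}&=y_{i,k}-\eta J(y_{i,k})^\top\big(r(y_{i,k})+\sigma\xi_{i,k}\big),\\
w_{t+1}&=\tfrac1K\textstyle\sum_i y_{i,E}.
\end{aligned}\tag{1}
$$

Here $D_i$ multiplies layer $\ell$ by $v_{i\ell}\in\{-1,1\}$. A *sign rule* is a distribution of $(v_{i\ell})$ with $\sum_i v_{i\ell}=0$ for every $\ell$. Signs are drawn afresh in each round, independently of the noise. Put

$$\rho_{\ell\ell'}=\mathbb E\Big[\tfrac1K\textstyle\sum_i v_{i\ell}v_{i\ell'}\Big].$$

FedAvg is the case $\alpha=0$. FedMut shuffles each layer's signs independently, so $\rho_{\ell\ell'}=0$ for $\ell\ne\ell'$. Its dynamic preference ends after finitely many rounds, and we study the rounds after that.

We call a rule *tied* if every $\rho_{\ell\ell'}$ equals $1$, which means that all layers share their signs. A *sharpness measure* is a function of the nonzero Hessian eigenvalues that strictly increases when they all do. The trace and the top eigenvalue are examples.

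### Related Work

Work on flatness under perturbation falls into three groups.

Sharpness-aware federated methods (Qu et al. 2022) perturb the model in an ascent direction. FedMut perturbs it along past updates. Its convergence theorem concerns strongly convex losses, where there is only one minimizer to choose.

One-step analyses expand the expected loss around a perturbed model. For block-wise update masks, this gives a penalty on the diagonal blocks of the Hessian (Yan et al. 2026). Such an expansion holds the update fixed, so it does not determine the long-run motion.

Slow-flow analyses follow the iterate along a manifold of minimizers (Katzenberger 1991; Li, Wang, and Arora 2022; Shalova, Schlichting, and Peletier 2024). We borrow their method of tracking a projection that gradient descent leaves invariant. The closest result is that of Gu et al. (2023): under label noise and a vanishing learning rate, FedAvg descends a function of the Hessian eigenvalues. Damian, Ma, and Lee (2021) find such a function for label-noise SGD at a finite learning rate. They also observe that a specially designed noise covariance can cause cycling. In our setting the noise is ordinary label noise, and the sign rule alone removes the regularizer.

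## Our Drift Analysis

### Motivation

If the local models fluctuate around a minimizer with covariance $V$, a step along the minimizers changes their mean loss by $\frac12\langle V,dH\rangle$, where $H$ is the Hessian. When $V$ is a scalar function applied to $H$, this is the differential of a function of the eigenvalues. The block-diagonal part of such a matrix also depends on how the eigenvectors lie across the layers. A valley whose eigenvectors turn like the thread of a screw can therefore push the model uphill in sharpness.

### Overview

Let $\Gamma$ be the manifold of zeros of $r$ at which $J$ has rank $n$ and $H=\nabla^2f=J^\top J$ has all eigenvalues below $1/\eta$. We make three assumptions.

**Assumption 1.** The map $r$ is $C^\infty$. All clients hold the same $r$ and take part in every round.

**Assumption 2.** The vectors $\xi_{i,k}$ are i.i.d. over clients, steps and rounds. They are bounded, with mean zero and identity covariance.

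**Assumption 3.** Training starts at $w_{-1}=w_0\in\Gamma$.

At a point of $\Gamma$, let $B=I-\eta H$ and let $P$ project onto the tangent space $\ker H$. Define

$$\mathcal M(S)=\sum_{k=0}^{E-1}B^kSB^k,\qquad \mathcal R(S)_{\ell\ell'}=\rho_{\ell\ell'}S_{\ell\ell'},$$

where $S_{\ell\ell'}$ is the block for layers $\ell,\ell'$. For FedMut, $\mathcal R$ is the block-diagonal projection $\mathcal R_0$. For an eigenvalue $\lambda$, put

$$b=1-\eta\lambda,\qquad m=\sum_{k=0}^{E-1}b^{2k},\qquad c=\frac{1-b^E}{1+b},\qquad \psi=\frac{KE-(K-1)m}{1+b}\ge\frac E2 .$$

Let $F$ be the tangent vector field on $\Gamma$ such that, for all tangent $v$,

$$\langle F,v\rangle=-\langle V,\partial_vH\rangle,\qquad V=\psi(H)+2\alpha^2\,\mathcal M\big(\mathcal R(c(H))\big).\tag{2}$$

Matrices are paired by the Frobenius inner product.

**Theorem 1.** *(Slow flow) Let Assumptions 1–3 hold, and fix $\eta,E,K,\alpha$ and a sign rule. Suppose that the solution of $\dot\zeta=F(\zeta)$, $\zeta(0)=w_0$, stays in $\Gamma$ on $[0,\bar s]$. With $h=\eta^2\sigma^2/(2K)$,*

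$$\max_{t\le \bar s/h}\|w_t-\zeta(th)\|\to0\quad\text{in probability as }\sigma\to0.$$

From now on, "the flow" means $\dot\zeta=F(\zeta)$. The proofs of the theorems, the lemma and the propositions are in the Appendix.

### Tied Mutation

For a tied rule, $V=\psi_\alpha(H)$ with $\psi_\alpha=\psi+2\alpha^2mc>0$. Equation 2 then integrates directly.

**Corollary 1.** *(Regularizer of tied mutation) For FedAvg and for tied rules, the flow is the gradient flow on $\Gamma$ of $\operatorname{tr}\Psi_\alpha(H)$, where $\Psi_\alpha(\lambda)=\int_0^\lambda\psi_\alpha$ is strictly increasing.*

For $\alpha=0$ and $E=1$, this is the regularizer of Damian, Ma, and Lee (2021) up to a constant factor. For $\alpha=0$ and $\eta\to0$ with $\eta E$ fixed, it recovers that of Gu et al. (2023). As $E\to\infty$, the mutation term $2\alpha^2mc$ tends to $2\alpha^2/(\eta\lambda(2-\eta\lambda)^2)$. For small $\eta\lambda$, this is the derivative of a logarithmic penalty to leading order.

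### Layer-Wise Mutation

Suppose that the model uses two layers, with $\rho=\rho_{12}$. Write $H=N\Lambda N^\top$, where $N$ has orthonormal columns and row blocks $N_\ell$, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $b_j,c_j,m_j$ be the values at $\lambda_j$, and set

$$C=\operatorname{diag}(c_j),\qquad Q_\ell=N_\ell^\top N_\ell,\qquad \hat C=\textstyle\sum_\ell Q_\ell CQ_\ell,$$

$$\delta_{jk}=\tfrac12\sum_{s=0}^{E-1}\big(b_j^s-b_j^{E-1-s}\big)\big(b_k^s-b_k^{E-1-s}\big)\ge0 .$$

**Lemma 1.** *(Force of a rotation) Let $\dot N$ be such that each $W_\ell=N_\ell^\top\dot N_\ell$ is skew-symmetric. Put $W=\sum_\ell W_\ell$ and $\dot H=\dot N\Lambda N^\top+N\Lambda\dot N^\top$. Then*

$$\langle V,\dot H\rangle=4\alpha^2(1-\rho)\sum_{j<k}(\lambda_j-\lambda_k)\Big[c_jc_k\sum_\ell (W_\ell)_{jk}(Q_\ell)_{jk}-\delta_{jk}W_{jk}\hat C_{jk}\Big].\tag{3}$$

The rotation leaves every eigenvalue unchanged, and its rate can be chosen freely. This gives our main result.

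**Theorem 2.** *(The spectrum does not constrain the drift) Fix $\eta,E,K$, a range $\alpha>0$ and a rule that is not tied. Let $\lambda_1>\lambda_2$ be smooth functions $\mathbb R^p\to(0,1/\eta)$, let $u$ be a smooth vector field on $\mathbb R^p$, and let $\mathcal X\subset\mathbb R^p$ be compact. There is a smooth residual $r(x,y)\in\mathbb R^2$, with $x\in\mathbb R^p$, such that:*

1. *Each $(x,0)$ lies in $\Gamma$ and has nonzero Hessian eigenvalues $\lambda_1(x),\lambda_2(x)$. At any global minimizer $(x,y)$, the two eigenvalues are at least as large.*
2. *The plane $y=0$ is invariant under the flow of FedAvg and of every sign rule.*
3. *On $\mathcal X\times\{0\}$, the flow of the given rule is $\dot x=u(x)$.*

*For $L=2$, the model has $5p+2$ parameters.*

Note that the model is chosen after the hyperparameters. The Appendix also shows that one extra residual makes the plane attracting near $\mathcal X$.

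## Case Studies

### Comparison with FedAvg

**Corollary 2.** *(Opposite destinations) Fix $\eta,E,K$, a range $\alpha>0$, a rule that is not tied, and $\kappa>1$. Some model has a segment of minimizers such that, from every interior point of the segment:*

- *the flows of FedAvg and of tied mutation converge to one endpoint, where both nonzero eigenvalues are smallest among all global minimizers;*
- *the flow of the given rule strictly increases both eigenvalues and converges to the other endpoint, where both are $\kappa$ times as large.*

*Hence, for $\alpha>0$, a sign rule admits a sharpness measure that is non-increasing along its flow on every model if and only if it is tied.*

*Proof.* Apply Theorem 2 with $\mathcal X=[0,\pi]$ and

$$\lambda_1(x)=\frac{\kappa^{-(1+\cos x)/2}}{2\eta},\qquad \lambda_2=\frac{\lambda_1}2,\qquad u(x)=\sin x.$$

On $(0,\pi)$ we have $u>0$ and $\lambda_j'>0$. The flows in Corollary 1 satisfy $\dot x=-\sum_j\psi_\alpha(\lambda_j)\lambda_j'<0$ there. The last statement follows from this example and Corollary 1. ∎

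The dimension does not depend on $\kappa$, so any fixed norm of the Hessian can also grow by an arbitrary factor.

### A Standard Network

The force in Lemma 1 also appears in a model that was not designed for it.

**Theorem 3.** *(Limit cycle) Let $r(U_1,U_2)=U_2U_1X-Y$, where all matrices are $2\times2$ and $U_1,U_2$ are the layers. Suppose that $X,Y$ are invertible and that $X^\top X$ and $Y^\top Y$ do not commute. Fix $E,K$, a range $\alpha>0$ and a rule that is not tied. For all sufficiently small $\eta$, the flow has an attracting periodic orbit on which the hidden representation $U_1X$ rotates at constant nonzero speed.*

The predictions are constant along this orbit. Its existence shows that FedMut's flow on this network is not the gradient flow of any function in any metric. By Corollary 1, FedAvg and tied mutation have no non-constant periodic orbits.

### Ablation Studies

Theorem 2 uses two distinct nonzero eigenvalues and layers with different kernels $G_\ell=J_\ell J_\ell^\top$, where $J_\ell$ is the Jacobian in layer $\ell$. We remove each ingredient in turn.

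**Proposition 1.** *(One eigenvalue) Suppose that at each $z\in\Gamma$ all nonzero Hessian eigenvalues equal one number $\lambda(z)$, as they do when $n=1$. Then FedMut's flow satisfies $\lambda(\zeta(s))\le L\,\lambda(\zeta(0))$ for all $s\ge0$ in its domain.*

**Proposition 2.** *(Equal kernels) At a point of $\Gamma$ where $G_1=\dots=G_L$, FedMut's vector field equals that of tied mutation with range $\alpha/\sqrt L$.*

## Discussion

**Cost of Tying.** Tied mutation changes one line of FedMut: the server shuffles one sign list and uses it for all layers. It has the same communication cost, and it also needs only the aggregated models.

**Scope.** Our results concern the limit $\sigma\to0$ over $O(\sigma^{-2})$ rounds. They do not cover mini-batches, momentum, cross-entropy, heterogeneous clients or jumps between basins, and we ran no experiments. They are therefore compatible with FedMut's reported accuracy gains. They show that flattening is not a general property of its sign rule, even for identical clients.

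## Conclusion

This paper derived the small-noise drift of mutation-based federated learning for least-squares models with identical clients. Tied signs preserve FedAvg's descent of a sharpness measure. Every other balanced rule responds to rotations inside the layers, and on suitable models it can be driven to arbitrarily sharper minima.

## Appendix

We use two facts throughout.

- **(A)** Differentiating $HP=0$ along $\Gamma$ gives $P(\partial_vH)P=0$ for tangent $v$. Thus the block $PVP$ does not affect $F$.
- **(B)** An orthogonal map that preserves $f$ and each layer commutes with every operation in Equation 2. Thus $F$ is equivariant under it.

### Proof of Theorem 1

Fix a compact neighborhood $\mathcal C\subset\Gamma$ of the trajectory. All constants are uniform on a slightly larger compact set. Choose $\theta\in[\frac12,1)$ with $\|B-P\|\le\theta$ there. Write $A=B^E$ and $\mathcal G(y)=y-\eta\nabla f(y)$. For symmetric $S$, let $\mathcal D[S]$ be the tangent vector with $\langle\mathcal D[S],v\rangle=\langle S,\partial_vH\rangle$, so that $F=-\mathcal D[V]$.

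**Step 1 (An almost invariant projection).** Let $\mathrm{pr}$ be the nearest-point projection onto $\Gamma$. For $y$ near $\mathcal C$, put $z=\mathrm{pr}(y)$ and $e=y-z$. Since $PBe=0$, Taylor expansion gives

$$\mathrm{pr}(\mathcal Gy)=z+\mathsf Q_z[ee^\top]+O(\|e\|^3),\qquad \mathcal Gy-\mathrm{pr}(\mathcal Gy)=Be+O(\|e\|^2),$$

where the linear map $\mathsf Q_z$ is smooth in $z$. Define

$$\mathsf R_z[S]=\sum_{k\ge0}\mathsf Q_z\big[(B-P)^kS(B-P)^k\big],\qquad \Phi(y)=\mathrm{pr}\big(z+\mathsf R_z[ee^\top]\big).$$

The series is smooth in $z$, and $\mathsf R_z[ee^\top]=\mathsf Q_z[ee^\top]+\mathsf R_z[Bee^\top B]$. Hence $\Phi$ is smooth, takes values in $\Gamma$, fixes $\Gamma$, has derivative $P$ there, and satisfies

$$\Phi(\mathcal Gy)=\Phi(y)+O(\operatorname{dist}(y,\Gamma)^3).\tag{4}$$

The derivative of $\mathcal G$ on $\Gamma$ is $B$, and its second derivative is $-\eta\nabla^3f$. Differentiating Equation 4 twice at a point of $\Gamma$ therefore gives

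$$\Phi''[S-BSB]=-\eta\,\mathcal D[S].\tag{5}$$

**Step 2 (Confinement).** Put $z_t=\Phi(w_t)$ and $e_t=w_t-z_t$, and evaluate all matrices at $z_t$. Let

$$\nu_i=-\eta\sigma\sum_{k<E}B^{E-1-k}J^\top\xi_{i,k},\qquad \bar\nu=\tfrac1K\textstyle\sum_i\nu_i.$$

Then $P\bar\nu=0$ and $\|\bar\nu\|\le C_0\sigma$ for a constant $C_0$. Set $R=2C_0/(1-\theta)$.

We claim that, for small $\sigma$, we have $\|e_t\|\le R\sigma$ and $\|g_t\|\le3R\sigma$ while $z_t$ stays in the compact set. Both bounds hold at $t=0$. If they hold at $t$, all local iterates are within $O(\sigma)$ of $z_t$, and

$$y_{i,E}=z_t+A(e_t+\alpha D_ig_t)+\nu_i+O(\sigma^2).\tag{6}$$

Since $\Phi(w_t)=\Phi(z_t)$, we have $Pe_t=O(\sigma^2)$. Averaging Equation 6, using $\sum_iD_i=0$, and applying $\Phi$ gives

$$
\begin{aligned}
z_{t+1}&=z_t+O(\sigma^2),\\
e_{t+1}&=(A-P)e_t+\bar\nu+O(\sigma^2),\\
g_{t+1}&=e_{t+1}-e_t+O(\sigma^2).
\end{aligned}\tag{7}
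$$

As $\|A-P\|\le\theta$, both bounds hold at $t+1$.

**Step 3 (One round).** Let $\Sigma_k$ be the empirical covariance of $y_{1,k},\dots,y_{K,k}$, and let $\bar y_k$ be their mean. Taylor expansion gives

$$\tfrac1K\textstyle\sum_i\Phi(y_{i,k})=\Phi(\bar y_k)+\tfrac12\Phi''[\Sigma_k]+O(\sigma^3).$$

By Equation 4 and Assumption 2, each local step changes $\Phi(y_{i,k})$ by $\frac12\eta^2\sigma^2\Phi''[H]+O(\sigma^3)$ in conditional mean. Write $\mathbb E_t$ for expectation given the earlier rounds. Since $\bar y_0=w_t$ and $\bar y_E=w_{t+1}$,

$$\mathbb E_t[z_{t+1}-z_t]=\tfrac12\Phi''\big[\mathbb E_t\Sigma_0+E\eta^2\sigma^2H-\mathbb E_t\Sigma_E\big]+O(\sigma^3).$$

Here $\mathbb E_t\Sigma_0=\alpha^2\mathcal R(g_tg_t^\top)$. By Equation 6,

$$\mathbb E_t\Sigma_E=A(\mathbb E_t\Sigma_0)A+\big(1-\tfrac1K\big)\eta^2\sigma^2\mathcal M(H)+O(\sigma^3).$$

Let $\Sigma_\infty=\eta(I+B)^{-1}(I-P)$. We have the identities

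$$\eta^2H=\Sigma_\infty-B\Sigma_\infty B,\qquad S-ASA=\mathcal M(S)-B\mathcal M(S)B,$$

$$E\Sigma_\infty-\big(1-\tfrac1K\big)\mathcal M(\Sigma_\infty)=\tfrac\eta K\psi(H)(I-P).$$

Together with Equation 5 and fact (A), they yield

$$\mathbb E_t[z_{t+1}-z_t]=-\tfrac\eta2\,\mathcal D\Big[\tfrac{\eta\sigma^2}K\psi(H)+\alpha^2\mathcal M\big(\mathcal R(g_tg_t^\top)\big)\Big]+O(\sigma^3).\tag{8}$$

**Step 4 (Averaging).** Fix a block length $\tau$. During a block, $z$ moves by $O(\tau\sigma^2)$. Up to an error $O_\tau(\sigma^2)$, Equation 7 is therefore a linear autoregression with its coefficients frozen at $z_t$.

Its innovations have covariance $\sigma^2(\Sigma_\infty-A\Sigma_\infty A)/K$, so its stationary covariance is $\sigma^2\Sigma_\infty/K$. Its stationary increments have covariance

$$\frac{2\sigma^2}K(I-A)\Sigma_\infty=\frac{2\eta\sigma^2}Kc(H).$$

Consequently, for $0\le j<\tau$,

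$$\mathbb E_t\big[g_{t+j}g_{t+j}^\top\big]=\tfrac{2\eta\sigma^2}Kc(H)+O(\theta^j\sigma^2)+O_\tau(\sigma^3).$$

Summing Equation 8 over the block gives

$$\mathbb E_t[z_{t+\tau}-z_t]=\tau h\big(F(z_t)+O(1/\tau)+O_\tau(\sigma)\big).$$

Stop at the first block boundary where $z_t\notin\mathcal C$. There are $O(1/(\tau h))$ blocks, each with increment $O(\tau h)$. By Doob's inequality, the martingale part is uniformly $O(\sqrt{\tau h})$ in $L^2$.

Since $F$ is Lipschitz on compact sets, Gronwall's inequality bounds $\|z_t-\zeta(th)\|$, up to the stopping time, by $O(1/\tau)$ plus a term that vanishes in probability as $\sigma\to0$. For large $\tau$, the process is therefore stopped with vanishing probability. Since $\tau$ is arbitrary and $\|w_t-z_t\|\le R\sigma$, the theorem follows. ∎

### Proof of Lemma 1

We have $N^\top\dot HN=[W,\Lambda]$, which has zero diagonal, and $P\dot HP=0$. Thus $\dot H$ is orthogonal to every scalar function of $H$. Since $\mathcal R=\rho\,\mathrm{id}+(1-\rho)\mathcal R_0$ and $\mathcal M$ is self-adjoint,

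$$\langle V,\dot H\rangle=2\alpha^2(1-\rho)\,\big\langle\mathcal R_0(NCN^\top),\mathcal M(\dot H)\big\rangle.$$

Let $T$ be diagonal with entries $T_j=(1-b_j^E)/\eta$. With $\circ$ denoting the entrywise product, we claim that

$$\mathcal M(\dot H)=\dot NTN^\top+NT\dot N^\top+N\big(\delta\circ[W,\Lambda]\big)N^\top.\tag{9}$$

Both sides have zero tangent block. Both have mixed block $P\dot NT$, because $\lambda_j\sum_{s<E}b_j^s=T_j$. In the normal block, the left side has entries $W_{jk}(\lambda_k-\lambda_j)\sum_s(b_jb_k)^s$. The first two terms on the right give

$$W_{jk}(T_k-T_j)=W_{jk}(\lambda_k-\lambda_j)\textstyle\sum_s b_j^sb_k^{E-1-s}.$$

The two sums differ by $\delta_{jk}$, which proves Equation 9.

Pair Equation 9 with $\mathcal R_0(NCN^\top)$. The first two terms contribute

$$2\sum_\ell\operatorname{tr}(CW_\ell TQ_\ell)=2\sum_\ell\sum_{j<k}(W_\ell)_{jk}(Q_\ell)_{jk}(c_jT_k-c_kT_j).$$

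Since $T_j=c_j(1+b_j)/\eta$, the last factor is $c_jc_k(\lambda_j-\lambda_k)$. The third term contributes $2\sum_{j<k}\hat C_{jk}\delta_{jk}W_{jk}(\lambda_k-\lambda_j)$. Adding them gives Equation 3. ∎

### Proof of Theorem 2

Relabel the layers so that $\rho=\rho_{12}<1$. Any other layers receive parameters that $r$ ignores, and we count these as part of $y$. Layer 1 holds $x$ and $y_1\in\mathbb R^{4p}$, and layer 2 holds $y_2\in\mathbb R^2$. Set

$$\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Q=\frac18\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

**The model.** Let $a_1,\dots,a_p$ be smooth, compactly supported functions, to be chosen later, and take $M>p\max_j\sup|a_j|$. Let $O(x)$ be the $4p\times2$ matrix that stacks the blocks

$$\Big(\frac1{2p}\pm\frac{a_j(x)}{2M}\Big)^{1/2}\exp(\pm Mx_j\Omega),\qquad j=1,\dots,p,$$

one for each choice of sign. The squared weights sum to one, so

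$$O^\top O=I,\qquad O^\top\partial_iO=a_i\Omega.$$

This way of realizing a prescribed one-form follows the idea of universal connections (Narasimhan and Ramanan 1961). Define

$$r(x,y)=\Lambda(x)^{1/2}\big(Q^{1/2}O(x)^\top y_1+(I-Q)^{1/2}y_2\big),\qquad \Lambda=\operatorname{diag}(\lambda_1,\lambda_2).$$

**Claims 1 and 2.** The Jacobian in $y$ satisfies $J_yJ_y^\top=\Lambda(x)$. Hence $JJ^\top\succeq\Lambda(x)$, with equality at $y=0$. This proves Claim 1. The reflection $y\mapsto-y$ preserves $f$ and the layers, so Claim 2 follows from fact (B).

**Claim 3.** On the plane, $H=N\Lambda N^\top$. The rows of $N$ for $x$ vanish, and its rows for $y_1$ and $y_2$ are $OQ^{1/2}$ and $(I-Q)^{1/2}$. Thus $Q_1=Q$ and $Q_2=I-Q$. In the direction $x_i$,

$$W_1=a_iQ^{1/2}\Omega Q^{1/2}=\tfrac{\sqrt3}8a_i\Omega,\qquad W_2=0.$$

Also,

$$\hat C_{12}=\big(\tfrac1{32}-\tfrac3{32}\big)(c_1+c_2)=-\tfrac1{16}(c_1+c_2).$$

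Split $\partial_iH$ into $N(\partial_i\Lambda)N^\top$ and the part that comes from $\partial_iN$. The first part pairs with $V$ to give

$$\beta_i=\sum_{j=1}^2(\partial_i\lambda_j)\Big[\psi(\lambda_j)+2\alpha^2m_j\big(\rho c_j+(1-\rho)\hat C_{jj}\big)\Big],$$

which does not depend on $a$ or $M$. By Lemma 1, the second part gives $\gamma a_i$, where

$$\gamma=\tfrac{\sqrt3}{32}\,\alpha^2(1-\rho)(\lambda_1-\lambda_2)\big[2c_1c_2+\delta_{12}(c_1+c_2)\big]>0.$$

Therefore $\dot x_i=-\beta_i-\gamma a_i$. Choose $a_i=-(u_i+\beta_i)/\gamma$ on a neighborhood of $\mathcal X$, and cut it off smoothly outside. ∎

**Making the plane attracting.** Add a parameter $y_0$ and the residual $y_0(\lambda_3+M'\|y\|^2)^{1/2}$, with a constant $\lambda_3\in(0,1/\eta)$. On the zero set, $y_0=0$ and $H$ gains a separate $1\times1$ block.

The vector $(0,y)$ is tangent to the zero set, because $r$ is linear in $y$. So $F$ gains the term $-2M'\psi_\alpha(\lambda_3+M'\|y\|^2)\,(0,y)$, which vanishes on the plane. The original $y$-component of $F$ is $O(\|y\|)$ near $\mathcal X\times\{0\}$, and $\psi_\alpha\ge E/2$. For large $M'$, $\|y\|$ therefore decays exponentially while the flow stays near $\mathcal X\times\{0\}$.

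### Proof of Theorem 3

**Reduction.** The zeros of $r$ are parametrized by the invertible matrix $Z=U_1X$, with $U_2=YZ^{-1}$. Put $S=Z^\top Z$. Acting on a $2\times2$ matrix $\Delta$, the layer kernels are

$$G_1\Delta=U_2U_2^\top\Delta X^\top X,\qquad G_2\Delta=\Delta S.$$

Since $G_2$ is invertible, $J$ has rank $4$. Moreover,

$$\operatorname{tr}H=\|X\|_F^2\operatorname{tr}(Y^\top YS^{-1})+2\operatorname{tr}S.$$

As a function of $S\succ0$, this has a positive definite second derivative. It is minimized at $S_*=\|X\|_F(Y^\top Y)^{1/2}/\sqrt2$, which does not commute with $X^\top X$.

The group $O(2)$ acts by $(U_1,U_2)\mapsto(\Theta U_1,U_2\Theta^\top)$. Its orbits in the zero set are the fibers of $S$, and each consists of two circles. By fact (B), $F$ projects to a vector field in $S$. This field is smooth in $(\eta,S)$ near $(0,S_*)$.

At $\eta=0$, Equation 2 gives $V=\frac E2I$. The projected field is then the gradient flow of $\frac E2\operatorname{tr}H$ in the quotient metric, and $S_*$ is a hyperbolic sink. By the implicit function theorem, for small $\eta$ there is a sink $S_\eta$, with $S_\eta\to S_*$. The circles over $S_\eta$ lie in $\Gamma$ and are invariant and attracting.

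**Speed on the circles.** With $\Omega$ as above, the generator $\mathcal A(U_1,U_2)=(\Omega U_1,-U_2\Omega)$ is skew-symmetric, with one block $\mathcal A_\ell$ per layer. Lemma 1 applies with $\dot N=\mathcal AN$.

Put $\Xi_\ell=J_\ell\mathcal A_\ell J_\ell^\top$. In an eigenbasis of $G_1+G_2$,

$$G_\ell=\Lambda^{1/2}Q_\ell\Lambda^{1/2},\qquad \Xi_\ell=\Lambda^{1/2}W_\ell\Lambda^{1/2}.$$

Since $c_j=\frac12E\eta\lambda_j+O(\eta^2)$ and $\delta_{jk}=O(\eta^2)$, Equation 3 becomes

$$\langle F,\mathcal Aw\rangle=-\tfrac12\alpha^2(1-\rho)E^2\eta^2\,\big\langle\Xi_2-\Xi_1,[G_1,G_2]\big\rangle+O(\eta^3),$$

uniformly near the fiber of $S_*$. Direct calculation gives

$$\Xi_1\Delta=U_2\Omega U_2^\top\Delta X^\top X,\qquad \Xi_2\Delta=-(\det Z)\,\Delta\Omega,$$

$$[G_1,G_2]\Delta=U_2U_2^\top\Delta\,[S,X^\top X].$$

The operators $\Delta\mapsto A_1\Delta B_1$ and $\Delta\mapsto A_2\Delta B_2$ have inner product $\langle A_1,A_2\rangle\langle B_1,B_2\rangle$. The $\Xi_1$ term therefore vanishes, because it pairs a skew matrix with a symmetric one. Hence

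$$\big\langle\Xi_2-\Xi_1,[G_1,G_2]\big\rangle=-(\det Z)\,\|U_2\|_F^2\,\big\langle\Omega,[S,X^\top X]\big\rangle.$$

At $S_*$, the commutator $[S,X^\top X]$ is a nonzero multiple of $\Omega$. So $F\ne0$ on the circles over $S_\eta$ for small $\eta$. By equivariance, the speed is constant on each circle. ∎

### Proof of Proposition 1

For $\alpha=0$ the claim follows from Corollary 1, so let $\alpha>0$. Write $H=\lambda\Pi$ with $\Pi=I-P=NN^\top$, and put

$$q=\tfrac1n\langle\mathcal R_0(\Pi),\Pi\rangle=\tfrac1n\textstyle\sum_\ell\|Q_\ell\|_F^2.$$

The matrices $Q_\ell$ are positive semidefinite and sum to $I$, so $1/L\le q\le1$.

The derivative $\dot\Pi$ has only mixed blocks. With $T=(1-b^E)/\eta$, this gives $\mathcal M(\dot H)=m\dot\lambda\Pi+T\dot\Pi$. Along the flow, Equation 2 then yields

$$(\psi+2\alpha^2cmq)\,\dot\lambda+\alpha^2cT\,\dot q=-\|\dot\zeta\|^2/n\le0.$$

Choose functions $\mu>0$ and $\chi$ of $\lambda$ with $\mu'/\mu=2m/T$ and $\chi'=\mu\psi/(\alpha^2cT)$. Multiplying the last inequality by $\mu/(\alpha^2cT)$ shows that $q\mu(\lambda)+\chi(\lambda)$ is non-increasing.

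Suppose that $\lambda_s>\lambda_0$, where subscripts denote time. Since $\chi$ is increasing, $\mu(\lambda_s)/\mu(\lambda_0)\le q_0/q_s\le L$. On the other hand,

$$\frac{\mu'}{\mu}=\frac{2(1+b^E)}{\lambda(1+b)}\ge\frac1\lambda,$$

so $\lambda_s/\lambda_0\le\mu(\lambda_s)/\mu(\lambda_0)\le L$. ∎

### Proof of Proposition 2

Equal kernels mean that $Q_\ell=I/L$ for every $\ell$. Then $\mathcal R_0(NCN^\top)N=NC/L$, so the symmetric matrix $\mathcal R_0(c(H))-c(H)/L$ is supported on the tangent block. The map $\mathcal M$ preserves that block, and fact (A) removes it. What remains in Equation 2 is $\psi_{\alpha/\sqrt L}(H)$. ∎
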